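# Minimal Steady State Control Effort for Vehicular Platoons with Prescribed Performance behind a Speed-Limited Leader

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much acceleration each vehicle of a platoon needs in steady state to keep its gap in a prescribed window of half-width $R$. The leader's speed stays in a known interval of half-width $V$, its acceleration is at most $a_0$, and measurements are exact. Under every causal protocol, centralized or not, the $i$-th follower needs a worst-case acceleration of at least $a_i^\star=(1/a_0+iR/V^2)^{-1}$. For vehicles that command their acceleration, measure relative velocity and start in an explicit set, one memoryless predecessor-following law attains all these bounds at once. It uses neither $i$, nor $a_0$, nor the platoon size $N$. For unknown second order dynamics, a dynamic version that measures only the gap and the vehicle's own speed enforces the transient specification as well, and its steady state force is arbitrarily close to the worst-case optimum. The optimal accelerations sum to $O(\ln N)$. In contrast, they sum to $\Omega(\sqrt N)$ under any protocol that tracks uniformly Lipschitz spacing policies with a uniformly bounded gain from acceleration to policy error.

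## I. Introduction

Automated platoons are meant to travel at small and accurately regulated gaps. A tight gap forces each vehicle to copy the maneuvers of its predecessor, whereas any tolerance can be spent on softening them. The exchange rate between tolerance and effort decides which actuators a platoon needs and how fast a braking wave fades along it.

Most of the literature asks that perturbations should not grow along the platoon, a property known as string stability [2]. Under constant spacing and relative measurements it fails for broad classes of identical controllers, both linear [3] and nonlinear [4]. The usual remedy is a spacing policy, which makes the desired gap a function of speed, as in constant time headway [5]. Another is to give different vehicles different controllers [6].

Verginis, Bechlioulis, Dimarogonas and Kyriakopoulos [1] showed that local model-free protocols can confine all spacing errors to a prescribed envelope, whatever the number of vehicles. They left input specifications as an open issue. Berger and Besselink [7] later kept the gaps in a corridor with velocity bounds uniform in the platoon size, under an assumption on the masses. Trakas, Bechlioulis and Berger [8] respect given actuator limits, but they give up a prescribed upper bound on the gaps. Theodosis, Samii and Bekiaris-Liberis [9] combine time headway with speed limits and $L_p$ string stability. These works give sufficient conditions for particular designs. To our knowledge, the least effort compatible with a prescribed window has not been determined.

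In this work we determine it in steady state, for exact measurements and a leader with a known speed range. First, no causal protocol gives the $i$-th vehicle a worst-case acceleration below $a_i^\star$, where
$$
\frac1{a_i^\star}=\frac1{a_0}+\frac{iR}{V^2}. \tag{1}
$$
Second, identical vehicles that do not communicate attain (1) exactly, provided that they command their acceleration, measure relative velocity and start in an explicit set. Third, with the uncertain dynamics, sensors and initial conditions of [1], identical model-free controllers come arbitrarily close to the corresponding optimal force. Finally, the rate $1/i$ is impossible for protocols that track Lipschitz spacing policies with uniform constants. Their accelerations sum to at least order $\sqrt N$, and to order $N$ if the vehicles share a policy that is not affine. The latter case includes the predecessor-following protocol of [1] for identical undisturbed vehicles and a symmetric envelope. Thus the optimal rate requires hysteresis between gap and speed.

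Several ingredients have earlier sources. The bound (1) comes from an elementary stopping-distance comparison, of the kind used for safe spacing [11] and related to tracking error bounds in pursuit games [12]. The main task is to attain it without knowledge of $i$ or $a_0$. The $1/i$ decay is a two-sided analogue of Oleinik's estimate for conservation laws [13]. Our design was suggested by the fact that convex hysteresis prevents shocks and produces decay in wave equations [14]; see [15] for hysteresis in traffic models. The barrier feedback of our inner loop follows [1], [16], and letting its envelope shrink to zero follows [17].

## II. Problem Statement

Following [1], consider a leader with position $p_0$ and velocity $v_0$, and $N$ followers
$$
\dot p_i=v_i,\qquad m_i\dot v_i=f_i(v_i)+u_i+w_i(t),\qquad i=1,\dots,N. \tag{2}
$$
The masses $m_i>0$, the continuous functions $f_i$ and the bounded piecewise continuous disturbances $w_i$ are unknown.

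Let $\Delta$ be the desired gap and $e_i=p_{i-1}-p_i-\Delta$. Given collision and connectivity distances $\Delta_{\sf col}<\Delta<\Delta_{\sf con}$, put $\underline M=\Delta-\Delta_{\sf col}$ and $\overline M=\Delta_{\sf con}-\Delta$. Prescribed performance means that
$$
-\underline M\rho(t)<e_i(t)<\overline M\rho(t),\qquad \rho(t)=(1-r)e^{-lt}+r, \tag{3}
$$
for all $t\ge0$ and all $i$, where $l>0$ and $r\in(0,1]$ are given. The envelope shrinks to the window $(c-R,c+R)$, with
$$
c=\tfrac r2(\overline M-\underline M),\qquad R=\tfrac r2(\overline M+\underline M).
$$

**Assumption A1.** $-\underline M<e_i(0)<\overline M$ for all $i$.

**Assumption A2.** The velocity $v_0$ is locally Lipschitz, $|v_0(t)-v_c|<V$ for all $t$, and $|\dot v_0|\le a_0$ almost everywhere. The constants $v_c$ and $V$ are known. The constant $a_0\in(0,\infty]$ need not be known.

We use the convention $1/\infty=0$. Replacing $p_i$ by $p_i+i\Delta-v_ct$ and shifting the argument of $f_i$, we assume from now on that $v_c=0$ and $e_i=p_{i-1}-p_i$. The steady state size of a signal is
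$$
\|x\|_{ss}=\lim_{T\to\infty}\operatorname*{ess\,sup}_{t\ge T}|x(t)|.
$$

For the lower bounds, fix the initial state, the model and the disturbances. A *causal protocol* is any rule that assigns to each leader motion satisfying A2 a platoon motion with locally absolutely continuous velocities, whose restriction to $[0,t]$ depends only on $v_0|_{[0,t]}$. This covers the predecessor-following and bidirectional architectures, as well as centralized control with a known model. The objective is to minimize the worst case of $\|\dot v_i\|_{ss}$ and $\|u_i\|_{ss}$, for all $i$ simultaneously, subject to (3).

## III. Main Results

We first derive the lower bounds and then construct protocols that meet them.

### A. Necessary Conditions

**Theorem 1.** *Suppose that a causal protocol guarantees (3) for every leader satisfying A2. Then, for each $i$, some such leader yields $\operatorname{ess\,lim\,sup}_{t\to\infty}\dot v_i(t)\ge a_i^\star$. In particular, if $f_i\equiv0$ and $w_i\equiv-D$ with $D\ge0$, then $\|u_i\|_{ss}\ge D+m_ia_i^\star$.*

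*Proof:* Put $V_k=(1-2^{-k})V$, $b_k=\min\{a_0,k\}$ and $T=4V/a_i^\star$. We build the leader motion in stages $k=1,2,\dots$

In stage $k$, the leader moves to the speed $-V_k$ with acceleration of magnitude at most $b_k$, and holds that speed. If it held it forever, boundedness of $p_0-p_i$ would give a time $t_k\ge k$ during the hold with $v_i(t_k)\le-V_k+1/k$. By causality, this inequality survives any change of the leader after $t_k$. We end the stage by setting
$$
v_0(t)=\min\{-V_k+b_k(t-t_k),\,V_k\},\qquad t\in[t_k,t_k+T].
$$
The resulting leader satisfies A2.

Suppose that $\dot v_i\le a$ for almost all large $t$, where $a_i^\star/2<a<a_i^\star$. Let $T_a=2V/a<T$. For large $k$ we have $b_k>a$, so the leader's ramp ends before $t_k+T_a$. Over $[t_k,t_k+T_a]$, the distance $p_0-p_i$ therefore grows by at least
$$
2V_kT_a-\frac{2V_k^2}{b_k}-\frac{T_a}{k}-\frac{aT_a^2}{2}\ \longrightarrow\ 2V^2\Big(\frac1a-\frac1{a_0}\Big)>2iR.
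$$
By (3), it grows by at most $i(\underline M+\overline M)\rho(t_k)$, which tends to $2iR$. This contradiction proves the first claim. The second follows from (2). ∎

The next result shows that a platoon stays far above this bound if its gaps are nearly functions of the speeds. Let $a_0<\infty$ and $0<V_0<V$. A *test leader* alternates between the constant speeds $\pm V_0$ through ramps of slope $\pm a_0$, with holding times that tend to infinity. For $b>0$ and $|\mu|+b\le V_0$, write
$$
\nabla^2F=F(\mu+b)-2F(\mu)+F(\mu-b).
$$

**Theorem 2.** *Consider any platoon motion that satisfies (3) behind a test leader. Let $E_1,\dots,E_N:\mathbb R\to\mathbb R$ be $L$-Lipschitz, with $L>0$. Suppose that*
$$
A_j=\|\dot v_j\|_{ss},\qquad h_j=\|e_j-E_j(v_j)\|_{ss}
$$
*are finite, and note that $A_0=a_0$. Then, for $1\le n\le N$ and all $\mu,b$ as above, $A_n>0$ and*
$$
b^2\Big(\frac1{A_n}-\frac1{a_0}\Big)+\Big|\sum_{j=1}^n\nabla^2E_j\Big|\le6\sum_{j=1}^nh_j+4L^2\sum_{j=0}^nA_j. \tag{4}
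$$

*Proof:* Increase each $A_j$ and $h_j$ slightly, so that they are positive and bound the corresponding signals at all large times. Assume also that $|\mu|+b<V_0$. Both modifications are removed at the end by passing to the limit.

Translate time and position so that a late braking ramp has its midpoint at $t=0$, with $p_0(0)=0$. For $|y|\le|\mu|+b$ and $0\le j\le n$, define
$$
\Lambda_j(y)=\max_{|t|\le T}\big(p_j(t)-yt\big).
$$
By (3), $|p_j-p_0|\le B:=n\max\{\underline M,\overline M\}$. If $[-T,T]$ meets no other ramp, then $p_0(t)\le V_0^2/(2a_0)-V_0|t|$ on this interval. Comparison with $t=0$ shows that every maximizer satisfies
$$
|t|\le T_0:=\frac{2B+V_0^2/(2a_0)}{V_0-|\mu|-b}.
$$
Fix $T=T_0+L+b/A_n$. Take the ramp so late that $[-T,T]$ meets no other ramp and the bounds $A_j,h_j$ hold on it. All maximizers are then interior, so $v_j=y$ at a maximizer for $\Lambda_j(y)$. In particular, $\Lambda_0(y)=y^2/(2a_0)$.

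Let $|t|\le T_0$. The difference $e_j(t+L)-e_j(t-L)$ lies within $L^2(A_{j-1}+A_j)$ of $2L\dot e_j(t)$. Its absolute value is at most $2h_j+2L^2A_j$. Hence
$$
L|v_{j-1}(t)-v_j(t)|\le h_j+\tfrac12L^2(A_{j-1}+3A_j). \tag{5}
$$

At a maximizer for $\Lambda_j(y)$ we have $e_j\ge E_j(y)-h_j$. At a maximizer for $\Lambda_{j-1}(y)$ we have $e_j\le E_j(y)+h_j+L|v_{j-1}-v_j|$. Since $p_j=p_{j-1}-e_j$, these two facts and (5) give
$$
-2h_j-\tfrac12L^2(A_{j-1}+3A_j)\le\Lambda_j(y)-\Lambda_{j-1}(y)+E_j(y)\le h_j.
$$
A second difference is at most twice the oscillation of the function. Summing over $j$, we obtain
$$
\nabla^2\Lambda_n-\frac{b^2}{a_0}+\sum_{j=1}^n\nabla^2E_j\le6\sum_{j=1}^nh_j+4L^2\sum_{j=0}^nA_j. \tag{6}
$$

Let $t^*$ be a maximizer for $\Lambda_n(\mu)$. Then $p_n(t^*+x)\ge p_n(t^*)+\mu x-A_nx^2/2$. Taking $x=\mp b/A_n$ gives
$$
\Lambda_n(\mu\pm b)\ge\Lambda_n(\mu)\mp bt^*+\frac{b^2}{2A_n},
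$$
so $\nabla^2\Lambda_n\ge b^2/A_n$. Together with (6), this proves (4) without the absolute value.

Finally, apply the same argument at a late accelerating ramp to the positions $-p_j$, the functions $y\mapsto-E_j(-y)$ and the center $-\mu$. This reverses the sign of $\sum_j\nabla^2E_j$ and leaves the other terms unchanged. ∎

We say that the motion *tracks the spacing policies $E_j$ with gain $K$* if $h_j\le K(A_{j-1}+A_j)$ for all $j$.

**Corollary 1.** *In the setting of Theorem 2, put $C=12K+4L^2$ and $C_0=a_0+V_0^2/(Ca_0)$.*

*(a) If the motion tracks the policies $E_j$ with gain $K$, then $\sum_{j=1}^NA_j\ge V_0\sqrt{N/C}-C_0$.*

*(b) If, in addition, all $E_j$ equal one function $E$ that is not affine on $[-V_0,V_0]$, then $\sum_{j=1}^NA_j\ge c_EN/C-C_0$, where $c_E>0$ depends only on $E$ and $V_0$.*

*(c) Any motion with $A_j\le Q/j$ for $1\le j\le N$ satisfies, for every choice of $L$-Lipschitz functions $E_j$,*
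$$
\frac1N\sum_{j=1}^Nh_j\ge\frac{V_0^2}{6Q}-O\Big(\frac{\ln N}N\Big).
$$

*Proof:* Let $X_n=C_0+\sum_{j=1}^nA_j$. Under the hypothesis of (a), inequality (4) gives
$$
\frac{b^2}{A_n}+\Big|\sum_{j=1}^n\nabla^2E_j\Big|\le CX_n.
$$
With $\mu=0$ and $b=V_0$, we get $X_n^2-X_{n-1}^2\ge A_nX_n\ge V_0^2/C$, which proves (a). A continuous function that is not affine has a nonzero second difference. Taking $c_E$ to be its absolute value proves (b). For (c), use (4) with $n=N$, $\mu=0$ and $b=V_0$. ∎

### B. Control Design

**Smoothing Law:** For parameters $W,\kappa>0$, define
$$
g_\pm(d,s)=\kappa W^2\mp d-\tfrac\kappa2(W\mp s)^2,\qquad
q_\pm(s,\nu)=\tfrac12\big[(W\mp s)^2-(W\mp\nu)^2\big].
$$
Here $d$ stands for a gap deviation, $s$ for the follower's speed and $\nu$ for the predecessor's speed. Let
$$
\mathcal L=\{(d,s):g_+>0,\ g_->0\}=\big\{(d,s):|d-\kappa Ws|<\tfrac\kappa2(W^2-s^2)\big\}.
$$
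On this lens-shaped set, $|s|<W$ and $|d|<\kappa W^2$. For $(d,s)\in\mathcal L$ and $|\nu|<W$, put
$$
\Gamma(d,s,\nu)=
\begin{cases}
\dfrac{q_+}{g_++\kappa q_+},&\nu\ge s,\\[2mm]
-\dfrac{q_-}{g_-+\kappa q_-},&\nu\le s.
\end{cases} \tag{7}
$$
In each branch the relevant $q_\pm$ is nonnegative and vanishes at $\nu=s$. Hence $\Gamma$ is locally Lipschitz, has the sign of $\nu-s$, and satisfies $|\Gamma|<1/\kappa$. We also write
$$
H(a)=(1/a+\kappa)^{-1},\qquad a\in(0,\infty].
$$

**Remark 1 (Interpretation of the Law).** Let $\nu>s$. If the predecessor accelerates to $W$ at rate $a$ and the follower does so at rate $H(a)$, the final value of $d$ is $\kappa W^2+q_+/a-g_+$. The law finds the $a$ for which this equals the limit $\kappa W^2$, and applies $H(a)$. It therefore needs no prior bound on the predecessor's acceleration. When $\nu=s$, every point of $\mathcal L$ is an equilibrium, so the law has no spacing policy.

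For the uncertain model (2), each vehicle runs (7) on internal states and tracks the result. It measures only $e_i$ and $v_i$.

**Kinematic Controller:**

*Step I-a.* Given $\varepsilon>0$, put $\kappa=R/((1+\varepsilon)V^2)$. Choose $V<V_1<W$ and $\tau,\gamma,\zeta>0$ such that
$$
\kappa W^2+\tau(V_1+3\zeta)+\gamma\le R,\qquad V_1+2\zeta\le V+\varepsilon,\qquad\omega(\zeta)\le\varepsilon, \tag{8}
$$
where
$$
\omega(z)=\sqrt{5z/(\kappa\tau)}+(2/\tau+l)z.
$$
This is possible because $\kappa V^2<R$: take $W$ close to $V$, then $\tau$ and $\gamma$ small, and finally $\zeta$ small. Choose any $\zeta_\infty\in[0,\zeta)$ and any $k_p,k_v>0$.

*Step I-b.* Let $\operatorname{sat}$ denote the projection onto $[-V_1,V_1]$. With the state $\delta_i$ of Step II-a, set
$$
x_i=e_i-c-d_i+\delta_i,\qquad\nu_i=\operatorname{sat}(x_i/\tau), \tag{9}
$$
$$
\dot d_i=\nu_i-s_i,\qquad\dot s_i=\Gamma(d_i,s_i,\nu_i). \tag{10}
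$$
The initial values are $s_i(0)=\operatorname{sat}(v_i(0))$ and $d_i(0)=\kappa Ws_i(0)$, so that $(d_i(0),s_i(0))\in\mathcal L$.

*Step I-c.* With $[x]_+=\max\{x,0\}$, the reference velocity is
$$
v_{d_i}=s_i+\chi_i,\qquad
\chi_i=k_p\Big[\ln\frac{\gamma}{\overline M\rho-e_i}\Big]_+-k_p\Big[\ln\frac{\gamma}{e_i+\underline M\rho}\Big]_+. \tag{11}
$$
Note that $\chi_i>0$ requires $e_i-c>R-\gamma$, and $\chi_i<0$ requires $e_i-c<-(R-\gamma)$.

**Dynamic Controller:**

*Step II-a.* Define
$$
\dot\delta_i=v_i-v_{d_i},\quad\delta_i(0)=0,\qquad\sigma_i=v_i-v_{d_i}+\delta_i/\tau. \tag{12}
$$

*Step II-b.* With $\rho_{v_i}(t)=(\zeta-\zeta_\infty+|\sigma_i(0)|)e^{-lt}+\zeta_\infty$, apply
$$
u_i=-k_v\ln\frac{1+\xi_i}{1-\xi_i},\qquad\xi_i=\frac{\sigma_i}{\rho_{v_i}}. \tag{13}
$$

**Remark 2 (Required Information).** All vehicles run the same algorithm. Its parameters depend only on the envelope (3), the speed range and $\varepsilon$. They do not depend on $i$, $N$, $a_0$, $m_i$, $f_i$ or $w_i$.

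### C. Stability Analysis

Both upper bounds rest on the following property of (7).

**Lemma 1.** *Let $\nu:[0,\infty)\to(-W,W)$ be continuous, and consider $\dot d=\nu-s$, $\dot s=\Gamma(d,s,\nu)$ with $(d(0),s(0))\in\mathcal L$.*

*(a) The solution exists and stays in $\mathcal L$ for all $t\ge0$. Moreover, $|\dot s|<1/\kappa$ and $|s(t)|\le\max\{|s(0)|,\max_{[0,t]}|\nu|\}$.*

*(b) If $\nu$ is $a$-Lipschitz on $[t_0,\infty)$, then $|\dot s(t)|\le H(a)$ for $t\ge t_0+2W/H(a)$. If also $\nu(t_0)=s(t_0)$, this bound holds for all $t\ge t_0$.*

*Proof:* The system is invariant under $(d,s,\nu)\mapsto-(d,s,\nu)$, which exchanges the indices $+$ and $-$. It therefore suffices to bound $g_+$ from below and $\dot s$ from above.

(a) The bound on $|s|$ holds because $\dot s$ has the sign of $\nu-s$. Thus, on any bounded time interval, $|s|,|\nu|\le W-\lambda$ for some $\lambda>0$. Put $y=|\nu-s|$ and note that
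$$
\dot g_+=s-\nu+\kappa(W-s)\dot s. \tag{14}
$$
If $\nu>s$, then $q_+=y\,(W-\frac{s+\nu}2)\ge\lambda y$, and
$$
(g_++\kappa q_+)\dot g_+=\kappa q_+(W-\nu)-yg_+\ge-yg_+.
$$
If $\nu<s$, then $q_-=y\,(W+\frac{s+\nu}2)$, so $\lambda y\le q_-\le y(W+s)$. Since $g_++g_-=\kappa(W^2-s^2)$,
$$
(g_-+\kappa q_-)\dot g_+=\kappa(W-s)\big[y(W+s)-q_-\big]+\kappa yq_--yg_+\ge-yg_+.
$$
In both cases the factor multiplying $\dot g_+$ is at least $\kappa\lambda y$. If $\nu=s$, then $\dot g_+=0$. Hence
$$
\dot g_\pm\ge-g_\pm/(\kappa\lambda). \tag{15}
$$
The solution thus stays in a compact subset of $\mathcal L$ on bounded time intervals, which proves (a).

(b) Let $G=q_+/a-g_+$. We claim that
$$
G>0\iff\dot s>H(a). \tag{16}
$$
If $\nu\le s$, then $q_+\le0$ and $\dot s\le0$, so both sides are false. If $\nu>s$, then $\dot s=(g_+/q_++\kappa)^{-1}$, and the equivalence follows.

By (14) and $\dot\nu\le a$, for almost all $t\ge t_0$,
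$$
\dot G=(W-\nu)\frac{\dot\nu}a+(\nu-s)-(W-s)\Big(\frac1a+\kappa\Big)\dot s
\le(W-s)\Big(1-\frac{\dot s}{H(a)}\Big).
$$
So $\dot G<0$ almost everywhere on $\{G>0\}$. Once $G\le0$, it therefore remains so. By (16) and $|s|<W$, the function $G$ cannot be positive throughout an interval of length $2W/H(a)$. Finally, $\nu(t_0)=s(t_0)$ gives $G(t_0)<0$. ∎

**Theorem 3.** *Let $W=V$ and $\kappa=R/V^2$, and let the followers obey*
$$
\dot v_i=\Gamma(e_i-c,\,v_i,\,v_{i-1}),\qquad(e_i(0)-c,\,v_i(0))\in\mathcal L.
$$
*Under A2, for every $i$ we have $|e_i(t)-c|<R$ and $|v_i(t)|<V$ for all $t\ge0$, and $|\dot v_i(t)|\le a_i^\star$ after a finite time. If all vehicles start at the leader's speed, the acceleration bound holds for all $t\ge0$.*

*Proof:* Apply Lemma 1 successively for $i=1,2,\dots$ with $(d,s,\nu)=(e_i-c,v_i,v_{i-1})$. Use $\kappa W^2=R$ and $H(a_{i-1}^\star)=a_i^\star$, where $a_0^\star=a_0$. If $a_0=\infty$, the bound for $i=1$ comes from part (a). ∎

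By Theorem 1, none of these acceleration bounds can be lowered, even at the expense of the other vehicles. We now turn to the uncertain model, and put
$$
D_i=\sup_{t\ge0}|w_i(t)|+\max_{|v|\le V+\varepsilon}|f_i(v)|.
$$

**Theorem 4.** *Consider the platoon (2) under A1 and the protocol (8)–(13). Solutions exist, and every maximal solution has the following properties.*

*(i) For any bounded continuous $v_0$, it is defined for all $t\ge0$ and satisfies (3). The velocities, inputs and controller states are bounded.*

*(ii) Under A2, for every $i$,*
$$
\|u_i\|_{ss}\le D_i+m_i\big[(1+\varepsilon)a_i^\star+\omega(\zeta_\infty)\big].
$$
*Here $\omega(\zeta_\infty)\le\varepsilon$, and this term vanishes if $\zeta_\infty=0$.*

*(iii) Under A2, if the platoon starts in the cruising state $v_i(0)=v_0(0)$, $e_i(0)=c+(\kappa W+\tau)v_0(0)$, then for every $i$ and all $t\ge0$,*
$$
|u_i(t)|\le D_i+m_i\big[(1+\varepsilon)a_i^\star+\varepsilon\big].
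$$

*Proof:* Phase I establishes (i). Phase II bounds the reference accelerations, and Phase III converts these bounds into force bounds. We use three identities that follow from (2) and (9)–(13):
$$
\dot\delta_i=\sigma_i-\delta_i/\tau,\qquad\dot x_i=v_{i-1}-\nu_i-\chi_i,\qquad m_i\rho_{v_i}\dot\xi_i=u_i+F_i, \tag{17}
$$
where
$$
F_i=f_i(v_i)+w_i-m_i\big(\dot v_{d_i}-\dot\delta_i/\tau+\xi_i\dot\rho_{v_i}\big).
$$

*Phase I.* We argue by induction on $i$, assuming that $v_{i-1}$ is bounded and continuous on $[0,\infty)$. The closed loop of vehicle $i$ is a Carathéodory system on the open set where (3) holds, $(d_i,s_i)\in\mathcal L$ and $|\xi_i|<1$. The initial state belongs to this set, so a maximal solution exists on some interval $[0,t_{\max})$.

On this interval $|\sigma_i|<\rho_{v_i}(0)$, so $\delta_i$ and $\dot\delta_i$ are bounded by (17). As in Lemma 1, $|s_i|\le V_1$ and $|\dot s_i|<1/\kappa$, and (15) holds with $\lambda=W-V_1$.

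We have $\dot e_i=(v_{i-1}-s_i-\dot\delta_i)-\chi_i$, where the bracket is bounded, and so is $\dot\rho$. The term $\chi_i$ tends to $+\infty$ at the upper boundary of (3) and to $-\infty$ at the lower boundary, uniformly in time. Hence $e_i$ keeps a fixed positive distance from both boundaries. It follows that $\chi_i$, $v_i$, $\dot e_i$, $\dot\chi_i$ and $F_i$ are essentially bounded.

Since $u_i\to\mp\infty$ as $\xi_i\to\pm1$, the last identity in (17) keeps $|\xi_i|$ below a constant smaller than $1$. Thus $u_i$ is bounded. If $t_{\max}$ were finite, the solution would stay in a compact subset of the domain and could be continued. Therefore $t_{\max}=\infty$, and (i) follows.

*Phase II.* For (ii), fix any $z\in(\zeta_\infty,\zeta]$, and let "eventually" mean "after some finite time". For (iii), put $z=\zeta$, and let it mean "for all $t\ge0$". In case (iii), (8) gives $\chi_i(0)=0$, so $\sigma_i(0)=0$. In both cases (17) shows that, eventually,
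$$
\rho_{v_i}\le z,\qquad|\delta_i|\le\tau z,\qquad|\dot\delta_i|\le2z. \tag{18}
$$

Set $\eta=5z/\tau$, $\alpha_0=a_0$ and $\alpha_i=H(\alpha_{i-1}+\eta)$. We prove by induction that, eventually,
$$
\chi_i=0,\qquad|\dot s_i|\le\alpha_i. \tag{19}
$$
This holds for $i=0$ with the conventions $s_0=v_0$ and $\delta_0=\chi_0=0$. For the induction step, consider times beyond which (19) holds for $i-1$ and (18) holds for the vehicles involved.

First, we show that the barrier term becomes inactive. Let $y=x_i-\delta_{i-1}$ and $Y=\tau(V_1+z)$. By (17),
$$
\dot y=s_{i-1}-\nu_i-\chi_i.
$$
By (8), (9) and (18),
$$
|e_i-c-y|\le\kappa W^2+2\tau z\le R-\gamma-Y.
$$
Consequently, $\chi_i\ge0$ when $y\ge-Y$, and $\chi_i\le0$ when $y\le Y$.

If $y\ge Y$, then $\nu_i=V_1$, so $\dot y\le s_{i-1}-V_1\le0$. Moreover, $s_{i-1}$ is the derivative of $p_{i-1}-\delta_{i-1}$, which differs from $p_0$ by a bounded amount. Since $v_0<V<V_1$, the integral of $s_{i-1}-V_1$ tends to $-\infty$. Thus $y$ enters $(-\infty,Y]$ in finite time and stays there. The lower bound is symmetric. In case (iii), $y(0)=\tau v_0(0)$ already lies in $[-Y,Y]$. Hence, eventually, $|y|\le Y$ and $\chi_i=0$.

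Next, we bound $\dot s_i$. If $\alpha_{i-1}=\infty$, then $\alpha_i=1/\kappa$ and there is nothing to prove. Otherwise, write $\alpha=\alpha_{i-1}$ and $\theta=y-\tau s_{i-1}$. Both $x_i/\tau$ and $V_1$ are at least $y/\tau-z$, and hence so is $\nu_i$. Therefore
$$
\dot\theta=s_{i-1}-\nu_i-\tau\dot s_{i-1}\le-\theta/\tau+z+\tau\alpha.
$$
The same inequality holds with $-\theta$ in place of $\theta$, and $\theta(0)=0$ in case (iii). So, eventually, $|\theta|\le\tau^2\alpha+2\tau z$. Since $|s_{i-1}|\le V_1$, we obtain
$$
|\nu_i-s_{i-1}|\le|x_i/\tau-s_{i-1}|\le\tau\alpha+3z,
$$
and then
$$
|\dot\nu_i|\le\frac{|\dot x_i|}\tau\le\frac{|s_{i-1}-\nu_i|+|\dot\delta_{i-1}|}\tau\le\alpha+\eta.
$$
Lemma 1(b) now gives (19). In case (iii) it does so from $t=0$, because $\nu_i(0)=s_i(0)$.

It remains to solve the recursion for $\alpha_i$. Let $\beta_i=(1/a_0+i\kappa)^{-1}$, so that $\beta_i=H(\beta_{i-1})\le(1+\varepsilon)a_i^\star$, and let $b=\sqrt{\eta/\kappa}$. The function $H$ is increasing and subadditive. Also, $H(b+\eta)\le b$, because $\eta\le\kappa b(b+\eta)$. Hence $\alpha_{i-1}\le\beta_{i-1}+b$ implies $\alpha_i\le H(\beta_{i-1})+H(b+\eta)\le\beta_i+b$. We conclude that
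$$
\alpha_i\le(1+\varepsilon)a_i^\star+\sqrt{5z/(\kappa\tau)}. \tag{20}
$$

*Phase III.* By (18) and (19), eventually $|v_i|\le V_1+2z\le V+\varepsilon$, $|\dot v_{d_i}|\le\alpha_i$ and $|\dot\rho_{v_i}|\le lz$. With (20), this gives
$$
|F_i|\le\bar F_i:=D_i+m_i\big[(1+\varepsilon)a_i^\star+\omega(z)\big].
$$
The input $u_i$ has the sign opposite to $\xi_i$, and $|u_i|$ is an increasing function of $|\xi_i|$. By (17), whenever $|u_i|>\bar F_i$, the quantity $|\xi_i|$ decreases at a rate of at least $(|u_i|-\bar F_i)/(m_i\zeta)$. Hence $\|u_i\|_{ss}\le\bar F_i$, and letting $z\downarrow\zeta_\infty$ proves (ii). In case (iii) we have $u_i(0)=0$, so $|u_i|\le\bar F_i$ at all times, and $\omega(\zeta)\le\varepsilon$ by (8). ∎

**Remark 3 (The Optimal Force).** Consider the vehicles of mass $m_i$ with $D_i\le D$. This class contains the case $f_i\equiv0$, $w_i\equiv-D$ of Theorem 1. By Theorems 1 and 4(ii), the infimum over protocols of the worst-case steady state force is exactly $D+m_ia_i^\star$. Communication, bidirectional sensing and knowledge of the model do not lower it.

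**Remark 4 (Scope).** A bound uniform in $i$, such as (iii), cannot hold for all initial states allowed by A1. If the vehicles start at a common speed with a common error outside $[c-R,c+R]$, then (3) forces vehicle $i$ to shift by a distance proportional to $i$ in a fixed time (compare [10]). We do not treat measurement noise or limits on the slew rate of the input. The choice $\zeta_\infty=0$ makes the inner loop gain grow without bound, although the input stays bounded. A positive $\zeta_\infty$ avoids this, at a cost $m_i\omega(\zeta_\infty)$ that does not accumulate along the platoon.

## IV. Analytical Examples

### A. Numerical Values

After its start-up phase, the leader in the simulations of [1] travels between $15$ and $25$ m/s with acceleration at most $1.5$ m/s² in magnitude. Take accordingly $V=5$ m/s and $a_0=1.5$ m/s². The table evaluates (1) for the steady state window used there and for the full corridor between the collision and connectivity distances.

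| Half-width $R$ | $a_{10}^\star$ | $a_{150}^\star$ |
|---|---|---|
| $0.05$ m | $1.46$ m/s² | $1.03$ m/s² |
| $3.8$ m | $0.46$ m/s² | $0.043$ m/s² |

### B. Comparative Studies

We compare three designs through $S_N=\sum_{i=1}^N\|\dot v_i\|_{ss}$ behind a fixed test leader. Take $m_i=m$, $f_i=w_i=0$ and $\underline M=\overline M=M$, and keep all design parameters fixed as $N$ grows.

*The predecessor-following protocol of [1].* Let $\Theta(x)=\frac2{1-x^2}\ln\frac{1+x}{1-x}$. This is an odd bijection from $(-1,1)$ onto $\mathbb R$ with $\Theta'\ge4$, and it is affine on no interval. The protocol is $u_i=-\psi_t(v_i+v_c-\varphi_t(e_i))$, where
$$
\varphi_t(e)=\frac{k_p}{M\rho(t)}\Theta\Big(\frac e{M\rho(t)}\Big),\qquad
\psi_t(x)=\frac{k_v}{\tilde\rho_i(t)}\Theta\Big(\frac x{\tilde\rho_i(t)}\Big).
$$
We take the velocity envelopes $\tilde\rho_i$ to have a common limit $\tilde\rho_\infty>0$, as in the simulations of [1]. By [1, Theorem 1], under A1 this protocol satisfies (3) with bounded velocities and inputs. Solving for the gap gives
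$$
e_i=\varphi_t^{-1}\big(v_i+v_c+\psi_t^{-1}(m\dot v_i)\big).
$$
Both inverses converge locally uniformly as $t\to\infty$. Hence the motion tracks the policy $E(v)=\varphi_\infty^{-1}(v+v_c)$, with $L=R^2/(4k_p)$ and $K=Lm\tilde\rho_\infty^2/(4k_v)$. This policy is not affine, so Corollary 1(b) gives $S_N=\Omega(N)$ for every choice of the gains.

*Constant time headway.* Let $e_i=T_hv_i$ with $T_h=R/V$, the largest headway that fits the window. Then $T_h\dot v_i=v_{i-1}-v_i$, and Corollary 1(a) applies with $K=0$. Up to a decaying term, $v_i$ is the convolution of $v_0$ with an Erlang density. For $i\ge2$ this density is unimodal, with maximum at most $1/(T_h\sqrt{2\pi(i-1)})$ by Stirling's formula. Therefore
$$
\|\dot v_i\|_{ss}\le\frac{V^2}R\sqrt{\frac2{\pi(i-1)}}.
$$
So $S_N$ has order exactly $\sqrt N$, and the exponent in Corollary 1(a) is sharp.

*The proposed protocols.* Theorem 3 gives
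$$
S_N\le\sum_{i=1}^Na_i^\star\le\frac{V^2}R(1+\ln N).
$$
Theorem 4 with $\zeta_\infty=0$ gives the same bound up to the factor $1+\varepsilon$, using the same sensors as [1].
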